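# On the Instance-Wise Minimax Excess Risk and $O(1)$-Communication Algorithms for Federated Learning under Every Geometry of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The known minimax rate of federated learning (FL) with smooth and strongly convex losses describes a federation by one number, its heterogeneity level. We determine the minimax excess risk separately for every configuration of the $M$ local optima, for a learner that is told all their pairwise distances. Up to a logarithm of the condition number, this risk is an explicit function of the spectrum of the Gram matrix of the optima. It yields a necessary and sufficient condition for FL to beat local training, and shows that a linear speedup is possible at arbitrarily large heterogeneity levels.

We then show that the distances need not be known. A single algorithm matches the informed learner on every configuration, up to logarithms and a factor $1+M/d_e$, where $d_e$ is the effective dimension of the gradient noise. This factor is unavoidable. The guarantee holds simultaneously for every subset of clients and its own geometry. It needs only second moments of the noise, and the number of communication rounds is independent of the sample size.

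## 1 Introduction

In FL, $M$ clients hold $T$ samples each, and client $k$ wants to minimize its own risk $F_k(w)=\mathbb E_{z\sim\mathcal D_k}f(w,z)$. Suppose the risks are $\beta$-smooth and $\mu$-strongly convex, with $\kappa=\beta/\mu$ and gradient variance $\sigma^2$. A client that trains alone has excess risk of order $\sigma^2/(\mu T)$. The basic question is when cooperation does better, and by how much.

Chen et al. (2023) and Anonymous (2027) answer it in terms of a scalar. The latter paper uses the average excess risk $\Delta$ of the best single model and obtains the rate
$$\frac{\sigma^2}{\mu MT}+\min\Big\{\Delta,\frac{\sigma^2}{\mu T}\Big\}.\tag{1}$$
A learner that knows $\Delta$ nearly attains (1) by choosing between local training and that paper's algorithm TWS-Fed, which takes $O(\kappa\ln M)$ rounds.

Rate (1) is the worst case over all federations with a given $\Delta$. For a particular federation it can be too large by a factor of order $M$. For example, let the optima lie in a plane, far from one another. No two clients can share a model, and $\Delta$ is as large as we like. Yet all optima are affine combinations of three points, and we will see that the attainable risk is $O(\sigma^2/(\mu MT))$.

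Clusters, outliers, shared representations and similarity graphs are other structures that $\Delta$ does not see. Each has its own assumptions and algorithms. We ask for one rate that covers every configuration of optima, and one algorithm that attains it.

### 1.1 Main Results

Let $\Theta$ be the configuration of the optima. Let $\lambda_1,\dots,\lambda_{M-1}$ be the eigenvalues of their centered Gram matrix on the complement of the all-ones vector. Define
$$\Psi(\Theta)=\frac{\sigma^2}{\mu MT}+\frac1M\sum_{j=1}^{M-1}\min\Big\{\beta\lambda_j,\ \sigma\sqrt{\frac{\lambda_j}{T}},\ \frac{\sigma^2}{\mu T}\Big\}.\tag{2}$$

**(i) The minimax risk of every geometry.** A learner that is told all pairwise distances has minimax risk $\Psi(\Theta)$, up to a factor $O(\ln 2\kappa)$ (Theorem 1). When $\kappa=1$, rate (1) takes a minimum after summing the eigenvalues, while (2) takes it for each eigenvalue.

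**(ii) The exact condition under which FL helps.** As $M\to\infty$, cooperation gains an unbounded factor if and only if $\frac1M\sum_j\min\{1,\mu^2T\lambda_j/\sigma^2\}\to0$ (Corollary 1). The condition involves neither $\kappa$ nor a logarithm.

**(iii) The geometry need not be known.** Not knowing it costs a factor $1+M/d_e$, up to logarithms, and no algorithm avoids this (Theorem 2 and Corollary 2). So the distances are of almost no value once $d_e\ge M$.

**(iv) All subsets at once.** Our main algorithm, LM-Fed, gives every subset $S$ of clients the risk $\Psi(\Theta_S)$, up to the same factors (Theorem 4). When $d_e\ge M$, no group gains more than a polylogarithmic factor over this guarantee by leaving the federation, even if it is then told its exact geometry.

| Result | Excess risk, without logarithms | Told | Rounds |
|---|---|---|---|
| Anonymous (2027) | rate (1) | $\Delta$ | $O(\kappa\ln M)$ |
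| Theorem 1 | $\Psi(\Theta)$, tight for every $\Theta$ | all distances | unrestricted |
| Theorem 2 | at least $\frac M{d_e}\Psi(\Theta)$ for some $\Theta$ | nothing | unrestricted |
| SP-Fed (Theorem 3) | $(1+\frac M{d_e})\Psi(\Theta)$ | nothing | $O(\kappa\ln M)$ |
| LM-Fed (Theorem 4) | $(1+\frac M{d_e})\Psi(\Theta_S)$ for every $S$ | nothing | $O(\kappa^2M\ln M)$ |

*Table 1: "Told" refers to information about heterogeneity. Up to logarithms, SP-Fed needs $T\gtrsim\kappa$ and a mild almost-sure bound on the noise. LM-Fed needs $T\gtrsim\kappa^2M$ and second moments only. As in Anonymous (2027), "$O(1)$ communication" means independent of $T$.*

### 1.2 Technical Challenges on Proving the Lower Bounds

A bound for a prescribed $\Theta$ cannot use a packing of our choice, because every hard instance must have exactly the given distances. Giving each eigenvalue its own coordinates would preserve the distances, but would divide the noise budget $\sigma^2$ among $M$ blocks. We instead rotate $\Theta$ at random in a high dimension, so that the same noise hides all eigenvectors. An identity for the posterior on the sphere then bounds the risk of each eigenvector.

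### 1.3 Technical Challenges on Designing the Algorithm

For Gaussian means one can shrink the singular values of the matrix of local estimates. For general losses these estimates can share a bias as large as their standard deviation, which shrinkage does not remove. We therefore work with gradients at fixed anchors. Their errors form a matrix with a small operator norm.

The harder step is to serve every subset, since a penalty on the whole matrix controls only the total risk. We use two conditions that pass to subsets: the averaged gradient matrix has a small operator norm, and each client's gradients have little positive correlation with its own displacements. A primal-dual procedure enforces both approximately.

This gives an error proportional to the search radius, so the radius must be reduced repeatedly. Recentering each client at its own estimate would destroy the low-rank structure. We project the centers onto the span of a few randomly chosen clients, called *landmarks*. An exchangeability argument shows that this loses few members of any low-rank subset.

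## 2 Problem Setting

Models lie in $\mathbb R^d$, and no upper bound depends on $d$. Client $k$ has $T$ i.i.d. samples from $\mathcal D_k$, independent across clients. Let $w_*^k$ minimize $F_k$, and let $e_k(w)=F_k(w)-F_k(w_*^k)$. For a matrix $W$ with rows $w_k$ and a nonempty $S\subseteq[M]$, write
$$e(W)=\sum_{k=1}^Me_k(w_k),\qquad \mathcal E_S(W)=\frac1{|S|}\sum_{k\in S}e_k(w_k).$$
The weighted excess risk with uniform weights is $\mathcal E=\mathcal E_{[M]}$.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The singular values are $s_i(\cdot)$, and $W_S$ keeps the rows in $S$. The letters $c,C$ denote positive universal constants.

### 2.1 Regularity Assumptions

**Assumption 1.** Each $f(\cdot,z)$ is convex and $\beta$-smooth, and each $F_k$ is $\mu$-strongly convex.

**Assumption 2.** The covariance $\Sigma_k$ of $\nabla f(w_*^k,z)$ satisfies $\operatorname{tr}\Sigma_k\le\sigma^2$ and $\|\Sigma_k\|\le\nu^2$, where $0<\nu\le\sigma$. We put $d_e=\sigma^2/\nu^2$.

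**Assumption 3.** An initial point $w_{-1}$ satisfies $\|w_{-1}-w_*^k\|\le B$ for all $k$.

The choice $\nu=\sigma$ is always valid, and gives the noise assumption of Anonymous (2027) with a common variance bound. Isotropic noise has $d_e=d$. Algorithms know $\mu,\beta,\sigma,\nu,B$. We write
$$\Lambda=\lceil\ln(8\kappa M)\rceil,\qquad \Lambda_0=\ln\big(\kappa M(2+\mu^2B^2T/\sigma^2)\big).$$

### 2.2 Quantifying the Geometry of Statistical Heterogeneity

**Definition 1 (Oracle risk).** For a configuration $\Theta=(\theta_1,\dots,\theta_M)$, let
$$\mathcal R(\Theta)=\inf_{\widehat W}\sup\ \mathbb E\,\mathcal E(\widehat W).$$
The supremum is over all dimensions, losses and distributions that satisfy Assumptions 1–3 with $B=\operatorname{diam}\Theta+\sigma/(\mu\sqrt T)$, and whose optima obey $\|w_*^k-w_*^l\|=\|\theta_k-\theta_l\|$ for all $k,l$. The estimator knows $\Theta$ and the loss, and sees all $MT$ samples.

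The distances determine the centered Gram matrix $(\langle\theta_k-\bar\theta,\theta_l-\bar\theta\rangle)_{k,l}$, and hence $\Psi(\Theta)$. They also reveal every cluster, neighborhood and affine relation among the optima. For a subset $S$, we define $\Psi(\Theta_S)$ and $\mathcal R(\Theta_S)$ by treating $S$ as a federation of $|S|$ clients.

## 3 Lower Bounds and the Minimax Risk of Every Geometry

**Theorem 1.** For every $\Theta$ and every $\nu\in(0,\sigma]$,
$$\mathcal R(\Theta)\ge\frac{\Psi(\Theta)}{64\log_2(2\kappa)}.$$
If $T\ge C\kappa\Lambda_0$, then also $\mathcal R(\Theta)\le C\,\Psi(\Theta)$.

Thus, in the worst case over losses and up to the logarithm, only the spectrum of a configuration matters.

**Corollary 1.** Let $T\ge C\kappa\Lambda_0$ and $\varphi=\frac1M\sum_{j=1}^{M-1}\min\{1,\mu^2T\lambda_j/\sigma^2\}$. For every $\kappa\ge1$,
$$c\Big(\frac1M+\varphi\Big)\le\frac{\mathcal R(\Theta)}{\sigma^2/(\mu T)}\le C\Big(\frac1M+\sqrt\varphi\Big).$$

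The next bound concerns learners that are not told $\Theta$.

**Theorem 2.** Let $1\le r\le d_e$ be an integer and $B\ge\sigma/(\mu\sqrt T)$. For every algorithm there is an instance, with optima $\Theta$ spanning at most $r$ dimensions, on which
$$\mathbb E\,\mathcal E(\widehat W)\ge\frac{r\nu^2}{14\mu T}\ge\frac{M}{28\,d_e}\,\Psi(\Theta).$$

## 4 Instance-Optimal and $O(1)$-Communication Algorithms

### 4.1 Overview of the Algorithms

Let $M\ge2$, let $K$ be a sufficiently large universal constant, and put
$$v^2=\sigma^2+M\nu^2,\qquad\tau=\frac{K\Lambda v}{\sqrt T},\qquad\rho=\frac{\tau^2}\mu .$$
We compare the output with an arbitrary matrix of models $U\in\mathbb R^{M\times d}$, at the price
$$\operatorname{cost}(U)=\rho+\sum_i\min\{\tau s_i(U),\rho\}.$$
Both algorithms train locally before they communicate, as TWS-Fed does. The simpler one serves the federation as a whole.

**Algorithm 1 (SP-Fed).** Let $n'=\lfloor T/(8\Lambda)\rfloor$, $N=\lceil1024\kappa\rceil$ and $\eta=1/(64\beta)$. Client $k$ runs SGD (Lemma 1(a)) on $\lfloor T/2\rfloor$ samples to get row $a_k$ of a matrix $A$. Then repeat the following epoch $\lceil\log_2M\rceil$ times, and output $A$.

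1. Client $k$ computes the mean $h_k$ of $\nabla f(a_k,z)$ over $n'$ fresh samples. Set $W_0=A$.
2. For $t=0,\dots,N-1$, client $k$ draws a fresh $z$ and sends $\nabla f(w_{t,k},z)-\nabla f(a_k,z)+h_k$. These rows form $G_t$. The server soft-thresholds the singular values of $W_t-\eta G_t$ at $\eta\tau$ to get $W_{t+1}$.
3. Set $A=\frac1N\sum_{t=1}^NW_t$.

We now describe LM-Fed. Put
$$J=\lceil\log_4M\rceil,\qquad\varepsilon_j=2^{-j}\tau/\mu,\qquad n=\lfloor T/(2J+4)\rfloor .$$
Each step that uses data takes a fresh block of $n$ samples. For a vector function $g(z)$, its *clipped mean* $\operatorname{cm}_s(g)$ is the block average of the projections of $g(z)$ onto the ball of radius $s\sqrt{n/\Lambda}$ around the origin.

### 4.2 Stage One: Pure Local Training

**Algorithm 2 (LM-Fed, Stage One, on client $k$).**

1. Divide a block into $7\Lambda$ equal parts and run SGD (Lemma 1(a)) on each. For each output, find the smallest ball centered at it that contains more than half of the outputs. The *anchor* $a_k$ is the output with the smallest such ball.
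2. Compute $h_k^0=\operatorname{cm}_{2v}(\nabla f(a_k,\cdot))$.
3. Compute a fallback model $b_k$ by projected SGD (Lemma 1(b)) on the ball of radius $\varepsilon_0$ around $a_k$.

### 4.3 Stage Two: Federated Training

**Algorithm 3 (LM-Fed, Stage Two).** Start with the active set $\mathcal A_0=[M]$ and $w_k^0=a_k$. For each level $j=0,\dots,J-1$:

1. Draw $\min\{|\mathcal A_j|,\lceil4^{-j}M\rceil\}$ landmarks from $\mathcal A_j$, uniformly without replacement. Let $P$ be the orthogonal projector onto the span of their models.
2. Set $\mathcal A_{j+1}=\{k\in\mathcal A_j:\|w_k^j-Pw_k^j\|\le9\varepsilon_j\}$.
3. Each $k\in\mathcal A_{j+1}$ sets $c_k=Pw_k^j$ and $h_k=(I-P)h_k^0+\operatorname{cm}_{3\cdot2^{-j}v}(P\nabla f(a_k,\cdot))$.
4. Run Algorithm 4 on $\mathcal A_{j+1}$, with $D=11\varepsilon_j$ and $\zeta=\mu\varepsilon_j/704$, to get the models $w_k^{j+1}$.

Finally, client $k$ runs projected SGD on the convex hull of $b_k$ and the models $w_k^j$, $j\ge1$, that it obtained. The result is $\hat w_k$.

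The refinement step uses pairs $\pi=(\alpha,Q)$, with a scalar $\alpha_k$ and a row $q_k$ for each active client. Pairs carry the Euclidean norm. Define
$$\mathcal K=\{(\alpha,Q):\|q_k\|\le\alpha_k\text{ for all }k\},\qquad\psi(\alpha,Q)=\tau\|Q(I-P)\|_*+\zeta\sum_k\alpha_k .$$

**Algorithm 4 (Refine).** Let $R=\lceil\kappa^2M\rceil$ and $\mathbf s_0=0$. For $t=1,\dots,R$:

1. The server computes $\pi_t=(\alpha_t,Q_t)=\arg\max_{\pi\in\mathcal K}\{\langle\mathbf s_{t-1},\pi\rangle-t\psi(\pi)-\frac12\|\pi\|^2\}$.
2. It sends $y_{t,k}=q_{t,k}/\alpha_{t,k}$ to client $k$, with $0/0=0$. The client sets $w_{t,k}=c_k+Dy_{t,k}$.
3. Let $\widehat\nabla$ be the mean gradient over $\lfloor n/R\rfloor$ fresh samples. The client returns
$$p_{t,k}=\langle\widehat\nabla(w_{t,k}),y_{t,k}\rangle,\qquad g_{t,k}=\widehat\nabla(w_{t,k})-\widehat\nabla(a_k)+h_k .$$
4. The server forms $\mathbf m_t=(p_t,-G_t)$, where $G_t$ has rows $g_{t,k}$, and sets $\mathbf s_t=\mathbf s_{t-1}+\mathbf m_t$.

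Output $\bar w_k=\frac1R\sum_tw_{t,k}$.

The server's step is a convex program with at most $M(d+1)$ variables. No subset or subspace is enumerated.

### 4.4 Excess Risk Bounds

**Theorem 3 (SP-Fed).** Let Assumptions 1–3 hold and $T\ge C\kappa\Lambda_0$. Suppose also that $\|\nabla f(w_*^k,z)\|\le v\sqrt T/\Lambda$ almost surely for every $k$. Then SP-Fed uses $O(\kappa\ln M)$ rounds, and for every $U\in\mathbb R^{M\times d}$,
$$\mathbb E\,e(\widehat W)\le4e(U)+C\operatorname{cost}(U).$$

**Theorem 4 (LM-Fed).** Let Assumptions 1–3 hold and $T\ge C\kappa\Lambda^2(\kappa M+\Lambda_0)$. Then LM-Fed uses $O(\kappa^2M\ln M)$ rounds, and for every $U\in\mathbb R^{M\times d}$,
$$\sum_{k=1}^M\big[\mathbb E\,e_k(\hat w_k)-16\,e_k(u_k)\big]_+\le C\ln(2M)\operatorname{cost}(U).\tag{3}$$
Moreover, $\mathbb E\,e_k(\hat w_k)\le C\Lambda^2\sigma^2/(\mu T)$ for every client.

The positive parts in (3) prevent a gain for one client from hiding a loss for another. We may therefore tailor $U$ to any subset and set its other rows to zero. Define
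$$\Delta^{(r)}(S)=\inf\{\mathcal E_S(U):\operatorname{rank}U_S\le r\}.$$

**Corollary 2 (Instance optimality).** Under the conditions of Theorem 4, let $\Theta$ be the true optima. For every nonempty $S\subseteq[M]$, LM-Fed satisfies
$$\mathbb E\,\mathcal E_S(\widehat W)\le C\Lambda^3\Big(1+\frac M{d_e}\Big)\Psi(\Theta_S)\le C\Lambda^4\Big(1+\frac M{d_e}\Big)\mathcal R(\Theta_S),\tag{4}$$
$$\mathbb E\,\mathcal E_S(\widehat W)\le\min_{r\ge1}\Big\{16\Delta^{(r)}(S)+C\Lambda^3\,\frac{r(\sigma^2+M\nu^2)}{\mu|S|T}\Big\}.\tag{5}$$
Under the conditions of Theorem 3, SP-Fed satisfies both bounds for $S=[M]$.

Suppose $d_e\ge M$. Taking $S=[M]$ and $r\in\{1,M\}$ in (5) recovers (1), up to logarithms, without knowledge of $\Delta$. More generally, any $m$ clients whose optima span $r$ dimensions gain a factor of about $m/r$ over local training. They may be a small minority, and such groups may overlap. No separation, eigengap or similarity of Hessians is needed.

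## 5 Conclusion

The spectrum of the local optima determines the value of cooperation. When the effective dimension of the noise is at least the number of clients, one algorithm obtains this value for every subset without being told the geometry. We have not determined the sharp logarithmic factors. We also do not know whether (3) is attainable with the sample size and the number of rounds of SP-Fed.

## A Related Work

Even et al. (2022) and Zhao et al. (2023) refine scalar heterogeneity by measuring which clients are close to a given client. Blanchard et al. (2024) learn convex weights for mean estimation, and show that a large effective dimension lets them approach an oracle. These gains come from nearby clients, whereas (2) can be small when no two clients are close. Donahue & Kleinberg (2021) study when groups of clients prefer to leave a federation.

Spectral shrinkage of Gaussian means goes back to Efron & Morris (1972). Low-rank structure across tasks is studied by Duan & Wang (2023), Tian et al. (2023), Niu et al. (2024) and, for convex objectives, Even & Massoulié (2025). The robust results of Duan & Wang (2023) and Tian et al. (2023; 2026) concern one related group of tasks with a limited fraction of outliers. To our knowledge, a guarantee of the form (4) for all geometries and all subsets is new even for Gaussian means.

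The closest algorithm for a minority of related data is that of Charikar et al. (2017). They combine a spectral bound on gradients, a trace penalty and shrinking radii to recover one model from an unknown identically distributed subset. Our levels follow their idea of shrinking radii. Our clients have different risks, and their optima may be arbitrarily far apart.

The other borrowed tools are as follows.

- The upper bound in Theorem 1 uses a known quadratic task regularizer, as in Wang et al. (2018).
- SP-Fed combines variance reduction (Xiao & Zhang, 2014; Frostig et al., 2015) with the nuclear-norm argument of Negahban & Wainwright (2011) and Koltchinskii et al. (2011).
- The anchor is the Nemirovski–Yudin selection rule; see Hsu & Sabato (2016).
- Lemma 4 adapts the exchangeability argument of Cohen et al. (2015).
- Algorithm 4 is a conic approachability scheme (Abernethy et al., 2011). Its two conditions resemble calibrated multiaccuracy (Gopalan et al., 2023).

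## B Technical Lemmas

Assumption 1 gives the standard inequalities
$$\frac\mu2\|w-w_*^k\|^2\le e_k(w)\le\frac\beta2\|w-w_*^k\|^2,\qquad\mathbb E\|\nabla f(w,z)-\nabla f(w_*^k,z)\|^2\le2\beta e_k(w).\tag{6}$$
We split a comparator as $U=U'+U''$, where $U'$ keeps the singular values larger than $\tau/\mu$. With $r=\operatorname{rank}U'$,
$$\operatorname{cost}(U)=(1+r)\rho+\tau\|U''\|_*,\qquad\mu\|U''\|_F^2\le\tau\|U''\|_*.\tag{7}$$

**Lemma 1.** (a) (Stich, 2019, Theorem 5.) Let a loss on a Euclidean space satisfy Assumption 1, and let its gradient at the minimizer have second moment at most $s^2$. Start within distance $B$ of the minimizer. With suitable step sizes and averaging, $n$ steps of SGD have expected excess risk at most $C\beta B^2e^{-n/(C\kappa)}+Cs^2/(\mu n)$.

(b) (Lacoste-Julien et al., 2012.) Let a $\mu$-strongly convex function have unbiased stochastic gradients with second moment at most $s^2$ on a closed convex set. Then $n$ steps of projected SGD with weighted averaging come within $2s^2/(\mu n)$ of the minimum over that set, in expectation.

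**Lemma 2** (Tropp, 2015, Theorem 7.3.1). Let $Z$ be a sum of independent centered $m\times d$ matrices of norm at most $L$. Suppose $\|\mathbb EZZ^\top\|\le\omega$ and $\|\mathbb EZ^\top Z\|\le\omega$. For $x\ge\sqrt\omega+L/3$,
$$\Pr(\|Z\|\ge x)\le8m\exp\Big(-\frac{x^2/2}{\omega+Lx/3}\Big).$$

This is the cited theorem with variance bounds $\omega I_m$ and $\mathbb EZ^\top Z$, whose traces sum to at most $2m\omega$.

**Lemma 3 (Clipped means).** Consider $m\le M$ clients. Suppose $\mathbb E\|g_k\|^2\le s^2$, and $\mathbb E\langle x,g_k\rangle^2\le s^2/m$ for all unit $x$. Let $Z$ have rows $\operatorname{cm}_s(g_k)-\mathbb Eg_k$. Then $\|Z\|\le13s\sqrt{\Lambda/n}$ with probability at least $1-e^{-7\Lambda}$.

*Proof.* Let $\gamma=s\sqrt{n/\Lambda}$ be the clipping radius. Clipping multiplies a vector by a number in $[0,1]$. By Cauchy–Schwarz and Markov's inequality, the bias of row $k$ in a unit direction $x$ is at most
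$$\mathbb E\big[|\langle x,g_k\rangle|\,1\{\|g_k\|>\gamma\}\big]\le\frac s{\sqrt m}\cdot\frac s\gamma .$$
Hence $\|\mathbb EZ\|_F\le s\sqrt{\Lambda/n}$. Apply Lemma 2 to $Z-\mathbb EZ$ with $\omega=s^2/n$, $L=2\gamma/n$ and threshold $12s\sqrt{\Lambda/n}$. The failure probability is at most $8me^{-8\Lambda}\le e^{-7\Lambda}$. ∎

**Lemma 4 (Landmarks).** Let $(x_k)_{k\in\mathcal A}$ be at most $M$ vectors, and let $\delta>0$. Suppose those indexed by $G\subseteq\mathcal A$ lie within $\delta$ of an $r$-dimensional subspace. Let $V$ be the span of $m\le|\mathcal A|$ of the vectors, drawn uniformly without replacement. Then
$$\mathbb E\,\#\{k\in G:\operatorname{dist}(x_k,V)>3\delta\}\le\frac{2rM}{m+1}.$$

*Proof.* For $I\subseteq\mathcal A$, call $k\in I\cap G$ *isolated* if $x_k$ is farther than $3\delta$ from the span of the other vectors indexed by $I$. We first show that at most $2r$ indices are isolated.

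Let $X$ have the $b$ isolated vectors as rows, and let $Y$ have their projections onto the $r$-dimensional subspace as rows. Let $\Pi$ be the $b\times b$ orthogonal projector onto the column space of $Y$. Since $(I-\Pi)X=(I-\Pi)(X-Y)$, we have $\|(I-\Pi)X\|_F\le\sqrt b\,\delta$. So the row norms of this matrix sum to at most $b\delta$.

Its row $k$ is $(1-\Pi_{kk})x_k$ plus a combination of the other rows of $X$. That row therefore has norm at least $3\delta(1-\Pi_{kk})$. Summing gives $3(b-r)\le b$, and so $b\le2r$.

The lemma is trivial if $m=|\mathcal A|$. Otherwise draw one more index. It is uniform among the $m+1$ drawn indices, so it is isolated among them with probability at most $2r/(m+1)$. Multiplying by $|\mathcal A|-m\le M$ proves the claim. ∎

## C Proofs of Theorems 1 and 2

Let $x_0=\mathbf 1/\sqrt M$. Let $x_1,\dots,x_{M-1}\perp x_0$ be orthonormal eigenvectors of the centered Gram matrix, with eigenvalues $\lambda_j$.

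### C.1 The Lower Bound of Theorem 1

Fix $h\in[\mu,\beta]$ and $d\ge\max\{2M+2,d_e\}$. Take
$$f(w,z)=\frac h2\|w-z\|^2,\qquad\mathcal D_k=\mathcal N\Big(w_*^k,\frac{\sigma^2}{h^2d}I\Big).$$
Put $\lambda_0=\sigma^2/(\mu^2T)$. Draw a uniformly random orthonormal frame $q_0,\dots,q_{M-1}$ in $\mathbb R^d$, and let the optima be the rows of
$$W_*=\sum_{j=0}^{M-1}\sqrt{\lambda_j}\,x_jq_j^\top .$$
They have the prescribed distances, and Assumptions 1–3 hold with $w_{-1}=0$.

The matrix $Y$ of sample means is sufficient. Its entries have independent noise of variance $s^2/d$, where $s^2=\sigma^2/(h^2T)$. Also,
$$e(\widehat W)=\frac h2\sum_{j=0}^{M-1}\|\widehat W^\top x_j-\sqrt{\lambda_j}q_j\|^2 .$$

Fix $j$ with $\lambda=\lambda_j>0$, and reveal all $q_i$ with $i\ne j$. Then $q_j$ is uniform on the unit sphere of a known subspace of dimension $\ell=d-M+1$. The projection $y$ of $Y^\top x_j$ onto that subspace is sufficient for $q_j$.

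Given $y$, the variable $t=\langle q_j,y\rangle/\|y\|$ has density proportional to $e^{at}(1-t^2)^{(\ell-3)/2}$, where $a=d\sqrt\lambda\|y\|/s^2$. Integrating the derivative of $e^{at}(1-t^2)^{(\ell-1)/2}$ over $[-1,1]$ gives
$$a\,\mathbb E[1-t^2\mid y]=(\ell-1)\bar t,\qquad\bar t=\mathbb E[t\mid y]\ge0 .$$
By symmetry, the total posterior variance of $q_j$ is $1-\bar t^2$. If $\bar t\le1/2$, this is at least $3/4$. Otherwise it is at least $\mathbb E[1-t^2\mid y]\ge(\ell-1)/(2a)\ge d/(4a)$.

Since $\mathbb E\|y\|^2\le\lambda+s^2$, we have $\|y\|\le2\max\{\sqrt\lambda,s\}$ with probability at least $1/2$. On that event,
$$\lambda(1-\bar t^2)\ge\min\Big\{\frac{3\lambda}4,\frac{s^2\sqrt\lambda}{4\|y\|}\Big\}\ge\frac18\min\{\lambda,s^2\}.$$
Summing the Bayes risks yields, for every $h\in[\mu,\beta]$,
$$M\mathcal R(\Theta)\ge\frac1{32}\sum_{j=0}^{M-1}\min\Big\{h\lambda_j,\frac{\sigma^2}{hT}\Big\}.\tag{8}$$

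The maximum of the $j$-th term over $h\in[\mu,\beta]$ is $\min\{\beta\lambda_j,\sigma\sqrt{\lambda_j/T},\sigma^2/(\mu T)\}$. These maxima sum to $M\Psi(\Theta)$. Each is attained within a factor $2$ on the grid $h=2^i\mu\le\beta$, $i\ge0$, which has at most $\log_2(2\kappa)$ points. Averaging (8) over the grid proves the lower bound. ∎

### C.2 The Upper Bound of Theorem 1

Call an index $j\ge1$ *small*, *medium* or *large* according to whether the first, second or third term attains the minimum in (2). Break ties in this order, and call $j=0$ large. Set
$$\mathcal U=\{W:x_j^\top W=0\text{ for all small }j\},\qquad \Gamma=\sum_{j\text{ medium}}\frac\sigma{\sqrt{T\lambda_j}}\,x_jx_j^\top\preceq\beta I .$$
The oracle knows both. Give $\mathcal U$ the norm $\|W\|_\Gamma^2=\operatorname{tr}W^\top(I+\Gamma/\mu)W$. In this norm the loss
$$\sum_kf(w_k,z_k)+\tfrac12\operatorname{tr}W^\top\Gamma W$$
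is convex and $\beta$-smooth, and its expectation is $\mu$-strongly convex.

Up to an additive constant, that expectation is $\tilde e(W)=e(W)+\frac12\operatorname{tr}W^\top\Gamma W$. Let $W_\Gamma$ minimize it on $\mathcal U$, and let $U$ be the Frobenius projection of $W_*$ onto $\mathcal U$. Since $\|x_j^\top W_*\|^2=\lambda_j$ for $j\ge1$, (6) gives
$$\tilde e(W_\Gamma)\le\tilde e(U)\le M\Psi/2 .$$

Let $\Pi$ equal $(I+\Gamma/\mu)^{-1}$ on the span of the $x_j$ that are not small, and zero on its complement. Then $0\preceq\Pi\preceq I$ and $\sigma^2\operatorname{tr}\Pi/(\mu T)\le M\Psi$. The rows of the gradient noise are independent. By (6), the gradient at $W_\Gamma$ therefore has second moment, in the norm $\|\cdot\|_\Gamma$, at most
$$\sum_k\Pi_{kk}\big(2\sigma^2+4\beta e_k(w_{\Gamma,k})\big)\le2\sigma^2\operatorname{tr}\Pi+2\beta M\Psi .$$

The point $\mathbf 1w_{-1}^\top$ belongs to $\mathcal U$. By the triangle inequality through $U$, its distance to $W_\Gamma$ is at most $B\sqrt{(1+\kappa)M}+\sqrt{M\Psi/\mu}$. Lemma 1(a) and $T\ge C\kappa\Lambda_0$ now give $\mathbb E\,e(\widehat W)\le\mathbb E\,\tilde e(\widehat W)\le CM\Psi$. ∎

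*Proof of Corollary 1.* The lower bound is (8) with $h=\mu$. For the upper bound, drop the terms $\beta\lambda_j$ from the minima in (2) and apply Cauchy–Schwarz. ∎

### C.3 Proof of Theorem 2

Take $d=r$, $w_{-1}=0$, $f(w,z)=\frac\mu2\|w-z\|^2$ and $\mathcal D_k=\mathcal N(w_*^k,\nu^2\mu^{-2}I)$. Draw all coordinates of all optima independently and uniformly from $\{\pm\delta\}$, where $\delta=\nu/(\mu\sqrt T)$. The assumptions hold because $r\nu^2\le\sigma^2$.

Each coordinate of a sample mean has standard deviation $\delta$. So any estimator gets its sign wrong with probability at least $\Pr(\mathcal N(0,1)>1)>1/7$. The Bayes risk is thus at least $\mu r\delta^2/14$. At most $r$ eigenvalues are nonzero, so $\Psi\le2r\sigma^2/(\mu MT)$. ∎

## D Proof of Theorem 3

Fix an epoch and condition on its anchor matrix $A$. Let $H$ have rows $h_k$, and let $\nabla F(W)$ have rows $\nabla F_k(w_k)$. Write
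$$H-\nabla F(A)=Z+Z',$$
where row $k$ of $Z$ is the batch mean of $\nabla f(w_*^k,z)$. By (6), $\mathbb E\|Z'\|_F^2\le2\beta e(A)/n'$.

The assumption on $T$ gives $n'\ge\max\{N,T/(16\Lambda)\}$, and the algorithm uses at most $T$ samples per client. Apply Lemma 2 to $Z$ with $\omega=16\Lambda v^2/T$ and $L=16v/\sqrt T$. For large $K$, this gives $\Pr(\|Z\|\ge x\tau)\le e^{-3x\Lambda}$ for all $x\ge1$.

Cap the singular values of $Z$ at $\tau$ to get $Z_1$. Then $\mathbb E\|Z-Z_1\|_F^2\le M\,\mathbb E(\|Z\|-\tau)_+^2\le\tau^2$. Hence
$$H-\nabla F(A)=Z_1+Z_2,\qquad\|Z_1\|\le\tau,\qquad\mathbb E\|Z_2\|_F^2\le2\tau^2+4\beta e(A)/n'.$$

For any $W$, write $W-U=E_1+E_2$, where $E_2$ is obtained by projecting off both the column space and the row space of $U'$. Then $\operatorname{rank}E_1\le2r$, $\|E_1\|_F\le\|W-U\|_F$ and $\|U'+E_2\|_*=\|U'\|_*+\|E_2\|_*$. The triangle inequality gives
$$-\langle Z_1,W-U\rangle+\tau\|U\|_*-\tau\|W\|_*\le2\tau\|E_1\|_*+2\tau\|U''\|_*\le3\tau\sqrt r\|W-U\|_F+2\tau\|U''\|_* .\tag{9}$$

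Write $G_t=\nabla F(W_t)+Z_1+Z_2+\Xi_t$. Given the past, $\Xi_t$ is centered, and (6) bounds its second moment by $4\beta(e(W_t)+e(A))$.

Let $d_t=\|W_t-U\|_F$. Soft-thresholding is the proximal map of the nuclear norm, so
$$\langle G_t,W_{t+1}-U\rangle+\tau\|W_{t+1}\|_*-\tau\|U\|_*\le\frac{d_t^2-d_{t+1}^2-\|W_{t+1}-W_t\|_F^2}{2\eta}.$$
Smoothness and convexity give
$$e(W_{t+1})-e(U)\le\langle\nabla F(W_t),W_{t+1}-U\rangle+\tfrac\beta2\|W_{t+1}-W_t\|_F^2 .$$
Combine these with (9), and apply Young's inequality to $\langle\Xi_t,W_{t+1}-W_t\rangle$:
$$e(W_{t+1})-e(U)\le\frac{d_t^2-d_{t+1}^2}{2\eta}-\langle\Xi_t,W_t-U\rangle+\eta\|\Xi_t\|_F^2+\big(3\tau\sqrt r+\|Z_2\|_F\big)d_{t+1}+2\tau\|U''\|_* .$$

By (6), $d_t^2\le4(e(W_t)+e(U))/\mu$. Therefore $x\,d_{t+1}\le4x^2/\mu+(e(W_{t+1})+e(U))/4$ for every $x$. Average over $t$, take expectations, and use $n'\ge N\ge1024\kappa$ and (7):
$$\frac{11}{16}\cdot\frac1N\sum_{t=1}^N\mathbb E\,e(W_t)\le\frac{11}8e(U)+\Big(\frac18+\frac1{16}+\frac1{16N}+\frac1{32}\Big)e(A)+C\operatorname{cost}(U).$$
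By convexity, the next anchor matrix has expected total excess risk at most $\frac12e(A)+2e(U)+C\operatorname{cost}(U)$.

Lemma 1(a) gives $\mathbb E\,e(A)\le M\rho$ for the first anchors. Iterating over $\lceil\log_2M\rceil$ epochs of $N$ rounds proves the theorem. ∎

## E Bounding the Excess Risk of All Subsets at One Level

Assume the conditions of Theorem 4, and put $\bar\nu^2=v^2/M$. The constant in the bound on $T$ is chosen after $K$, so that
$$n\ge\max\{R,T/(6\Lambda)\},\qquad41\kappa\tau\le\bar\nu .$$

Level $j$ moves a model by at most $9\varepsilon_j+11\varepsilon_j$. So every point that client $k$ uses after computing $a_k$ is within $40\varepsilon_0$ of $a_k$.

Let $\mathcal H_0$ be the event that $\|a_k-w_*^k\|\le\varepsilon_0$ for all $k$. On $\mathcal H_0$, every such point $w$ satisfies $\|\nabla f(w,z)-\nabla f(w_*^k,z)\|\le41\kappa\tau$. Hence, for a fresh sample $z$ and any unit $x$,
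$$\|\nabla F_k(w)\|\le41\kappa\tau,\qquad\mathbb E\|\nabla f(w,z)\|^2\le\min\{6\sigma^2,4v^2\},\qquad\mathbb E\langle x,\nabla f(w,z)\rangle^2\le4\bar\nu^2.\tag{10}$$

**Lemma 5 (Progress Lemma).** Condition on the history before a call of Algorithm 4. Suppose $\mathcal H_0$ holds, and the matrix $Z$ with rows $Z_k=h_k-\nabla F_k(a_k)$ satisfies
$$\|Z(I-P)\|\le\tau,\qquad\|PZ_k\|\le\zeta\ \text{ for all active }k.\tag{11}$$
Then there is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le C\tau^2$ and the following property. Simultaneously for all sets $S$ of active clients and all $u_k$ with $\|u_k-c_k\|\le D$,
$$\sum_{k\in S}\big[e_k(\bar w_k)-e_k(u_k)\big]\le2\tau\|U_S(I-P)\|_*+2\zeta D|S|+\xi D\sqrt{|S|}.$$

*Proof.* By (11), every $\pi=(\alpha,Q)\in\mathcal K$ satisfies
$$|\langle Q,Z\rangle|\le\psi(\pi).\tag{12}$$
Let $\mathbb E_t$ condition on the past before round $t$. Then
$$\mathbb E_tp_{t,k}=\langle\nabla F_k(w_{t,k}),y_{t,k}\rangle,\qquad\mathbb E_tg_{t,k}=\nabla F_k(w_{t,k})+Z_k .$$
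Since $q_{t,k}=\alpha_{t,k}y_{t,k}$, the true gradients cancel:
$$\mathbb E_t\langle\mathbf m_t,\pi_t\rangle=-\langle Q_t,Z\rangle\le\psi(\pi_t).\tag{13}$$

Next, $\|g_{t,k}\|\le40\kappa\tau+\kappa\tau+\tau+\zeta\le43\kappa\tau$. By (10), $\mathbb E_tp_{t,k}^2\le(41\kappa\tau)^2+8R\bar\nu^2/n$. Thus
$$\mathbb E_t\|\mathbf m_t\|^2\le CM\kappa^2\tau^2+8Rv^2/n\le CR\tau^2.\tag{14}$$

Define
$$\Phi_t(\mathbf s)=\max_{\pi\in\mathcal K}\big\{\langle\mathbf s,\pi\rangle-t\psi(\pi)-\tfrac12\|\pi\|^2\big\}\ge0 .$$
This is the conjugate of a $1$-strongly convex function. It is therefore $1$-smooth, and $\nabla\Phi_t(\mathbf s_{t-1})=\pi_t$. Using $\pi_t$ in the definition of $\Phi_{t-1}$ shows that $\Phi_t(\mathbf s_{t-1})\le\Phi_{t-1}(\mathbf s_{t-1})-\psi(\pi_t)$. Hence
$$\Phi_t(\mathbf s_t)\le\Phi_{t-1}(\mathbf s_{t-1})-\psi(\pi_t)+\langle\mathbf m_t,\pi_t\rangle+\tfrac12\|\mathbf m_t\|^2 .$$
With (13), (14) and $\Phi_0(0)=0$, this gives $\mathbb E\Phi_R(\mathbf s_R)\le CR^2\tau^2$.

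Let $\bar{\mathbf s}=\sum_t\mathbb E_t\mathbf m_t$. Martingale increments are orthogonal, so (14) gives $\mathbb E\|\mathbf s_R-\bar{\mathbf s}\|^2\le CR^2\tau^2$. Set
$$\xi=\frac{\sqrt2}R\Big(\sqrt{2\Phi_R(\mathbf s_R)}+\|\mathbf s_R-\bar{\mathbf s}\|\Big),$$
so that $\mathbb E\xi^2\le C\tau^2$.

The set $\mathcal K$ is a cone and $\psi$ is positively homogeneous. Maximizing over the multiples of any $\pi\in\mathcal K$ therefore gives $\langle\mathbf s_R,\pi\rangle-R\psi(\pi)\le\|\pi\|\sqrt{2\Phi_R(\mathbf s_R)}$. It follows that
$$\langle\bar{\mathbf s},\pi\rangle\le R\psi(\pi)+R\xi\|\pi\|/\sqrt2\qquad\text{for all }\pi\in\mathcal K.\tag{15}$$

Take $\alpha_k=1$ and $q_k=(u_k-c_k)/D$ for $k\in S$, and zero elsewhere. Then $\|\pi\|\le\sqrt{2|S|}$. Since $Pc_k=c_k$, we have $\psi(\pi)=\tau\|U_S(I-P)\|_*/D+\zeta|S|$. By convexity and (12),
$$\langle\bar{\mathbf s},\pi\rangle=\frac1D\sum_{t=1}^R\sum_{k\in S}\langle\nabla F_k(w_{t,k}),w_{t,k}-u_k\rangle-R\langle Q,Z\rangle\ge\frac RD\sum_{k\in S}\big[e_k(\bar w_k)-e_k(u_k)\big]-R\psi(\pi).$$
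Substituting into (15) proves the lemma. ∎

## F Proof of Theorem 4

There are $J$ levels of $R+O(1)$ rounds, which gives the round count.

**Step 1: the good event.** Each of the $7\Lambda$ initial runs has at least $cT/\Lambda^2$ samples. By Lemma 1(a) and (6), its mean squared distance to $w_*^k$ is at most $\delta_0^2=C\Lambda^2\sigma^2/(\mu^2T)$.

If more than half of the outputs are within $x/3$ of $w_*^k$, then the selected ball has radius at most $2x/3$ and contains one of them. In that case $\|a_k-w_*^k\|\le x$. Markov's inequality and a union bound over the sets of bad runs give, for large $K$,
$$\Pr(\|a_k-w_*^k\|>x)\le(6\delta_0/x)^{7\Lambda}\le e^{-7\Lambda}(\varepsilon_0/x)^{7\Lambda}.$$
Thus $\Pr(\mathcal H_0^c)\le Me^{-7\Lambda}$ and $\mathbb E\|a_k-w_*^k\|^4\le C\varepsilon_0^4$.

On $\mathcal H_0$, apply Lemma 3 with $m=M$ and $s=2v$, using (10). Except with probability $e^{-7\Lambda}$, the matrix with rows $h_k^0-\nabla F_k(a_k)$ has norm at most $26v\sqrt{\Lambda/n}\le\tau$. Deleting rows and multiplying by $I-P$ cannot increase this norm. So the first part of (11) holds at every level.

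At level $j$ we have $\operatorname{rank}P\le2\cdot4^{-j}M$, so (10) gives $\mathbb E\|P\nabla f(a_k,z)\|^2\le8\cdot4^{-j}v^2$. Apply Lemma 3 with $m=1$ to the fresh block. Except with probability $e^{-7\Lambda}$, we get $\|PZ_k\|\le39\cdot2^{-j}v\sqrt{\Lambda/n}\le\zeta$ for large $K$.

Let $\mathcal H$ be the event that $\mathcal H_0$ holds and (11) holds at every level. Then $\Pr(\mathcal H^c)\le(M+1+MJ)e^{-7\Lambda}\le(\kappa M)^{-2}$. We always have $\|\hat w_k-a_k\|\le40\varepsilon_0$. So (6) and Cauchy–Schwarz give
$$\mathbb E[e_k(\hat w_k)1_{\mathcal H^c}]\le C\beta\varepsilon_0^2/(\kappa M)=C\rho/M.\tag{16}$$

**Step 2: few clients are lost at each level.** Fix $U$, decomposed as in (7), and put $t_j=\mu\varepsilon_j^2=4^{-j}\rho$. Let
$$\mathcal G_j=\{k\in\mathcal A_j:\ \|w_k^j-w_*^k\|\le\varepsilon_j,\ e_k(u_k)\le t_j/16\}.$$
A client in $\mathcal G_j$ *succeeds* if it belongs to $\mathcal A_{j+1}$ and $e_k(w_k^{j+1})\le t_j/8$. By (6), success implies $\|w_k^{j+1}-w_*^k\|\le\varepsilon_{j+1}$.

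Let $\mathcal L_j$ be the set of clients in $\mathcal G_j$ that do not succeed. We claim
$$t_j\,\mathbb E\big[|\mathcal L_j|1_{\mathcal H}\big]\le C\operatorname{cost}(U).\tag{17}$$
Every $k\in\mathcal G_j$ has $\|w_k^j-u_k\|\le2\varepsilon_j$. We divide $\mathcal L_j$ into three parts.

*(a) Clients with $\|u_k''\|>\varepsilon_j$.* By (7), there are at most $\tau\|U''\|_*/t_j$ of them. All other members of $\mathcal G_j$ satisfy $\|w_k^j-u_k'\|\le3\varepsilon_j$, so they lie within $3\varepsilon_j$ of the row space of $U'$.

*(b) Other clients that are not in $\mathcal A_{j+1}$.* The set $\mathcal G_j$ is determined before the landmarks are drawn. Lemma 4 with $\delta=3\varepsilon_j$ bounds the expected number of these clients by $2r4^j=2r\rho/t_j$. If all active clients are landmarks, there are none.

*(c) The remaining set $S$.* Each $k\in S$ satisfies
$$\|u_k-c_k\|\le11\varepsilon_j=D,\qquad\|(I-P)u_k'\|\le12\varepsilon_j,\qquad e_k(w_k^{j+1})-e_k(u_k)>t_j/16 .$$
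Since $U'$ has rank $r$, we get $\|U_S(I-P)\|_*\le12\varepsilon_j\sqrt{r|S|}+\|U''\|_*$. Lemma 5 holds for all subsets at once, so it applies to the random set $S$ whenever $\mathcal H_0$ and (11) hold at this level. As $2\zeta D=t_j/32$, it yields
$$\frac{t_j|S|}{32}\le\varepsilon_j\sqrt{|S|}\,\big(24\tau\sqrt r+11\xi\big)+2\tau\|U''\|_* .$$
Young's inequality gives $t_j|S|\le C(r\rho+\xi^2/\mu+\tau\|U''\|_*)$. The conditional expectation of $\xi^2/\mu$ is at most $C\rho$. This proves (17).

**Step 3: the final output.** Let
$$X_k=\min\Big\{\rho,\ \min_{j\ge1:\,k\in\mathcal A_j}e_k(w_k^j)\Big\}.$$
Condition on everything except the blocks used for the fallback and the final step, and suppose $\mathcal H$ holds. The ball used for $b_k$ contains $w_*^k$. So Lemma 1(b) and (10) give $\mathbb E\,e_k(b_k)\le12\sigma^2/(\mu n)\le\rho$.

The final convex hull has dimension at most $J$. Only the gradient component parallel to it affects projected SGD, and by (10) this component has second moment at most $4J\bar\nu^2$. The final step therefore loses at most $8J\bar\nu^2/(\mu n)\le\rho/M$ against the best candidate. Together with (16), this gives
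$$\mathbb E\,e_k(\hat w_k)\le\min\Big\{\mathbb E[X_k1_{\mathcal H}],\ \frac{12\sigma^2}{\mu n}\Big\}+\frac{C\rho}M.\tag{18}$$
Since $\bar\nu^2\le2\sigma^2$, we have $\rho/M\le C\Lambda^2\sigma^2/(\mu T)$. This proves the last assertion of the theorem.

On $\mathcal H$, let $j$ be the first level at which $k$ is not a successful member of $\mathcal G_j$. Then $k\in\mathcal A_j$, $\|w_k^j-w_*^k\|\le\varepsilon_j$ and $X_k\le t_j$. So either $t_j<16e_k(u_k)$ or $k\in\mathcal L_j$. If there is no such level, then $X_k\le t_J\le\rho/M$. In every case,
$$X_k\le16e_k(u_k)+\frac\rho M+\sum_{j=0}^{J-1}t_j1\{k\in\mathcal L_j\}.$$
Insert this into (18), take positive parts and sum over $k$. By (17),
$$\sum_k\big[\mathbb E\,e_k(\hat w_k)-16e_k(u_k)\big]_+\le C\rho+CJ\operatorname{cost}(U),$$
which is (3). ∎

## G Proof of Corollary 2

Set the rows of $U$ outside $S$ to zero. Then (3) gives
$$|S|\,\mathbb E\,\mathcal E_S(\widehat W)\le16|S|\,\mathcal E_S(U)+C\Lambda\operatorname{cost}(U).\tag{19}$$
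For $S=[M]$, Theorem 3 gives the same inequality for SP-Fed. If $\operatorname{rank}U_S\le r$, then $\operatorname{cost}(U)\le2r\rho$, which proves (5).

For (4), let $\lambda_j$ be the eigenvalues of $\Theta_S$. In the singular value decomposition of the centered optima of $S$, keep the components with $\beta\lambda_j>\min\{\tau\sqrt{\lambda_j},\rho\}$. Add the centroid to every row, and call the result $U_S$.

By (6), $|S|\mathcal E_S(U)\le\frac\beta2\sum_{j\text{ dropped}}\lambda_j$. Adding the centroid is a rank-one change, so Weyl's inequality gives $\operatorname{cost}(U)\le2\rho+\sum_{j\text{ kept}}\min\{\tau\sqrt{\lambda_j},\rho\}$. The right side of (19) is therefore at most
$$C\Lambda\Big(\rho+\sum_j\min\{\beta\lambda_j,\tau\sqrt{\lambda_j},\rho\}\Big)\le C\Lambda\,\frac{\tau^2T}{\sigma^2}\,|S|\,\Psi(\Theta_S).$$
Finally, $\tau^2T/\sigma^2=K^2\Lambda^2(1+M/d_e)$, and Theorem 1 gives $\Psi(\Theta_S)\le C\Lambda\,\mathcal R(\Theta_S)$. ∎
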